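\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\V}{\mathbb V}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\Op}{\mathcal O_p}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}

\begin{document}
\title{Finitely Many Periods Suffice to Estimate the Factor Space in the Approximate Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the factor space of a stationary approximate factor model can be estimated from a fixed number $T$ of periods, whatever the serial correlation of the idiosyncratic component. Principal components cannot do this. With $r<T$ strong non-singular factors it is possible if and only if $(T-r)^2>T+r$, and the rate is then $\sqrt n$. If the factors include lags or differ in strength, $9r$ periods suffice, provided the weakest eigenvalue diverges faster than $\sqrt n$. Under short memory our estimator attains the minimax rate of the white noise model, uniformly in $T$. One further averaging step gives the same limit distribution as known loadings would, without the usual condition $\sqrt n/T\to0$.
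\end{abstract}

\section{Introduction}
Consider $n$ stationary series with an approximate factor structure in the sense of \cite{cr83}, observed over $T$ periods:
\begin{align}
y_{it}&=\Lambda_iF_t+e_{it},\\
Y&=F\Lambda'+E\quad\mbox{(matrix representation)}.
\end{align}
Here $Y$ is $T\times n$, the factor path $F$ is $T\times r$, and the loadings $\Lambda$ are deterministic. Let $\mu$ be the smallest eigenvalue of $\Lambda'\Lambda$. The factors are called strong if all eigenvalues of $\Lambda'\Lambda$ are of order $n$.

\cite{g24} proposes a division of labour between the two dimensions of the panel. A long sample is needed to settle the rotation of the factors. The space they span should need only a large cross-section, since averaging over $i$ removes the idiosyncratic terms. Accordingly, Theorem 3(ii) of that paper asserts that the principal components satisfy
\begin{align}
\norm{\hat F_t-\hat HF_t}=\mathcal O_{ms}(n^{-1/2})\quad\mbox{for fixed }T,\qquad \hat H=\hat F'F(F'F)^{-1}.\label{eq:claim}
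\end{align}
Under serial correlation this is false. Take $r=1$, $\Lambda_i=1$, $T\ge2$, a Gaussian white noise factor, and independent copies of a Gaussian MA(1) process as errors. Then $n^{-1}YY'\to FF'+\Sigma$, where $\Sigma$ is not a multiple of the identity. The vector $F$ is an eigenvector of the limit only if it is an eigenvector of $\Sigma$, which has probability zero. Averaging fails because the estimated weights are correlated with the errors being averaged. The revised paper \citep{bg26} states its main results for $n,T\to\infty$.

In fact, \citet[Theorem 4]{b03} shows that principal components are consistent for fixed $T$ only if the errors are asymptotically uncorrelated and homoskedastic over time. This is the case studied by \cite{ck86} and \cite{z19}. The same bias restricts the theory for large $T$, where the known bound is
\begin{align}
T^{-1/2}\norm{\hat F-F\hat H'}=\Op\left(\frac1{\sqrt\mu}+\frac{n}{\mu T}\right)\label{eq:pca}
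\end{align}
\citep{bn23,juy26}. For asymptotic normality, \cite{b03} requires $\sqrt n/T\to0$ with strong factors. With $\mu\asymp n^\alpha$, \cite{juy26} require $\alpha>1/2$ and $n^{3/2-\alpha}/T\to0$.

Other methods for short panels use additional information. \cite{fgs24} allow heteroskedasticity but exclude serial correlation. \cite{als13} use instruments, and \cite{fl22} use external weights correlated with the loadings. \cite{bm25} and the preprint arXiv:2612.32262 prove generic identification for autoregressive and ARMA dynamics. To our knowledge it has been open whether \textit{any} estimator attains the rate in (\ref{eq:claim}) under stationary serial correlation of unknown form, and how many periods it would need.

This paper answers both questions. Stationarity makes $\E EE'$ a Toeplitz matrix, whereas the realised matrix $F\Lambda'\Lambda F'$ has low rank and is not Toeplitz. We subtract from $YY'$ the Toeplitz matrix that brings it closest to rank $r$, and take principal components of the remainder. With strong non-singular factors this estimator has rate $\sqrt n$ uniformly over
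\begin{align}
T\ge T^*(r)\equiv r+\left\lfloor\frac{3+\sqrt{8r+1}}2\right\rfloor,\label{eq:tstar}
\end{align}
without any mixing condition on the errors. For $r<T<T^*(r)$ no estimator is consistent. Thus one factor needs four periods, two need five, and eight need thirteen. If the errors have short memory, we replace (\ref{eq:pca}) by
\begin{align}
T^{-1/2}\norm{\hat F-F\hat H'}=\Op\left(\frac1{\sqrt\mu}+\frac1\mu\sqrt{\frac nT}\right),\label{eq:new}
\end{align}
and show that this cannot be improved even when the errors are known to be white noise. Finally, for $T\to\infty$ we obtain asymptotic normality under $\alpha>1/2$ and $n^{1-\alpha}/T\to0$. With strong factors, $T$ may therefore diverge arbitrarily slowly.

Several ingredients have precedents. The count behind (\ref{eq:tstar}) is the bound of \cite{l37}. For diagonal error variances, \cite{s85} and \cite{bt97} showed that it governs generic local and global identification, and Section 3 follows their strategy of counting dimensions. Cancelling structured noise by differencing covariance matrices is an idea from array processing \citep{pk86,p88}, and annihilating filters go back to Prony. \cite{vch15} estimate a Toeplitz noise covariance in the presence of a signal when both dimensions grow. \cite{zcw22} and \cite{dp19} separate a low rank matrix from a diagonal and a banded one. For white noise, the rate (\ref{eq:new}) is that of \cite{cz18}.

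\section{General Setup}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\sigma_j(A)$ for the $j$-th largest singular value. The orthogonal projection on the column space $\col A$ is $P_A$, and $P_A^\perp=I-P_A$. For sets of dates $\cI,\cJ$, the matrices $A_\cI$ and $A_{\cI\cJ}$ are the corresponding rows and block of $A$. Orthogonal projections of equal rank satisfy $\norm{P-Q}=\norm{(I-Q)P}$. Hence, if $\hat F'\hat F=TI_r$ and $\rk F=r$, the left side of (\ref{eq:new}) equals $\norm{P_{\hat F}-P_F}$.

Set $S=YY'$ and $\Gamma=\Lambda'\Lambda$, and let $y_t,e_t\in\mathbb R^n$ be the cross-sections at date $t$. The number $r\ge1$ and the law of $(F_t)$ are fixed. The loadings and errors may depend on $n$. A statement holds \textit{uniformly in $T\ge T_0$} if it holds for $n\to\infty$ along every sequence $T=T_n\ge T_0$, bounded or not.

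\begin{assumption}[Factor Structure]\label{A1}
The processes $(F_t)$ and $(e_t)$ are weakly stationary with mean zero, $\E F_tF_t'=I_r$, $\mu\to\infty$, and $\norm{\E e_te_t'}\le B$ for all $n$.
\end{assumption}

\begin{assumption}[Factor Process]\label{A2}
The process $(F_t)$ is strictly stationary and ergodic and has a spectral density. For each $T$, the vector $\operatorname{vec}F$ has a Lebesgue density on the range of its variance matrix.
\end{assumption}

This covers all Gaussian processes with a spectral density, and all linear processes whose IID innovations have a density. We call the factors \textit{non-singular} if $\V(\operatorname{vec}F)$ is invertible for every $T$. Singular factors, such as $F_t=(f_t,f_{t-1})'$, are allowed unless we say otherwise. Harmonic factors are excluded: for $F_t=\sqrt2(\cos(t+\phi),\sin(t+\phi))'$ the matrix $FF'$ is itself Toeplitz.

\begin{assumption}[Cross-Sectional Averages of Products]\label{A3}
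For a known integer $q\ge0$ and a constant $B'$, we have $\V(e_s'e_t)\le B'n$ whenever $|s-t|\ge q$.
\end{assumption}

The main case is $q=0$, which is implied by Assumption C of \cite{b03}. For Gaussian errors it follows from A\ref{A1}, since Isserlis' formula gives $\V(e_s'e_t)\le2nB^2$. Autocovariances need not decay, and factors and errors need not be independent. Under A\ref{A3}, stationarity of the errors is used only to make $\E e_s'e_t$ a function of $s-t$ for $|s-t|\ge q$. So $q\ge1$ allows arbitrary time variation at short lags. For example, $q=1$ accommodates serially uncorrelated errors with common volatility, as in \cite{fgs24}.

Let $\cT_q$ be the space of symmetric $T\times T$ matrices whose $(s,t)$ entry depends only on $|s-t|$ when $|s-t|\ge q$. Then $\cT\equiv\cT_0$ is the $T$-dimensional space of symmetric Toeplitz matrices. Define
\begin{align}
\delta_k=\inf_{D\in\cT_q}\sigma_{k+1}(S-D),\label{eq:est}
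\end{align}
and choose any measurable $\hat D\in\cT_q$ with $\sigma_{r+1}(S-\hat D)\le\delta_r+1$. The \textit{Toeplitz-adjusted principal components} $\hat F$ are $\sqrt T$ times orthonormal eigenvectors of $S-\hat D$ for the $r$ eigenvalues of largest modulus.

\section{The Identification Result}
In this section $T>r$ is fixed and $d=T-r$. Note that
\[
T\ge T^*(r)\iff(T-r)^2>T+r\iff\binom d2>r\iff\binom{d+1}2>T.
\]
Let $\cM$ be the set of symmetric $T\times T$ matrices of rank at most $r$. Near a matrix of rank $r$ with kernel $K$ it is a manifold, whose tangent space consists of the quadratic forms vanishing on $K$. Let $\pi$ be the projection on the orthogonal complement of $\cT$ among symmetric matrices.

We use the following facts on semi-algebraic sets and maps \citep[Sections 2.8 and 9.3]{bcr98}. Taking images does not increase dimension. If a map has image of dimension at most $a$ and fibres of dimension at most $b$, its domain has dimension at most $a+b$. Finally, $\dim(\bar A\setminus A)<\dim A$. We also use that, for invertible symmetric $A$, the map $V\mapsto V'AV$ into the symmetric matrices is a submersion at every $V$ of full column rank.

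\begin{lemma}\label{lem:geo}\
\begin{itemize}
\item[(i)] The matrices of rank $k$ in $\cT$ form a set of dimension at most $k$.
\item[(ii)] For any integers $d\le T\le\binom{d+1}2$ and almost every $d$-dimensional $K\subset\mathbb R^T$, no non-zero $D\in\cT$ vanishes on $K$ as a quadratic form.
\item[(iii)] If $T\ge T^*(r)$, then for almost every $Z\in\mathbb R^{T\times r}$ there is no non-zero $D\in\cT$ with $ZZ'+D\in\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $D$ lie on a manifold contained in this set, and let $K=\ker D$. Every tangent vector $\dot D=(\gamma_{|s-t|})$ at $D$ satisfies $u'\dot Du=0$ for $u\in K$. It suffices to find $T-k$ independent conditions among these.

Let $t_1<\dots<t_{T-k}$ be the positions that occur as the last non-zero entry of a vector in $K$. Let $K_j$ consist of the vectors in $K$ that vanish after $t_j$, and let $s_j$ be the first position where some vector in $K_j$ is non-zero. The $s_j$ are non-increasing, so the numbers $\ell_j=t_j-s_j$ are strictly increasing. Choose $u_j\in K_j$ non-zero at both $s_j$ and $t_j$. Then $u_j'\dot Du_j$ is a linear combination of $\gamma_0,\dots,\gamma_{\ell_j}$ with a non-zero coefficient on $\gamma_{\ell_j}$. These conditions are triangular, hence independent.

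(ii) Fix $D$ of rank $k\ge1$, and change coordinates so that $D=\diag(D_1,0)$ with $D_1$ invertible. For $U\in\mathbb R^{T\times d}$ with first $k$ rows $U_1$, the equation $U'DU=0$ says that $D_1$ vanishes on $\col U_1$. The condition $\rk U_1=j$ has codimension $(k-j)(d-j)$. Vanishing on $\col U_1$ adds $\binom{j+1}2$, by the submersion property. The sum equals
\[
k+(k-j)(d-j-1)+\binom j2,
\]
which is at least $k$ for $j<d$. For $j=d$ it is $\binom{d+1}2\ge T\ge k$. By (i), the matrices $D\in\cT$ of rank $k$ and unit norm have dimension at most $k-1$. So the exceptional $U$ form a null set.

(iii) Again fix $D=\diag(D_1,0)$ of rank $k\ge1$. Split a matrix $Z$ of rank $r$ into its first $k$ rows $Z_1$ and its remaining rows $Z_2$. Let $N$ be an $r\times\rho$ orthonormal basis of $\ker Z_2$, and set $V=Z_1N$ and $a=k-\rho$. Since $V$ has full column rank and $r-\rho\le T-k$, we have $0\le a\le d$. Taking the Schur complement of $Z_2Z_2'$ gives
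\[
\rk(ZZ'+D)=r-\rho+\rk(D_1+VV').
\]
The matrices $D_1+VV'$ and $I_\rho+V'D_1^{-1}V$ have the same nullity. So $ZZ'+D\in\cM$ if and only if this nullity is at least $a$. That forces $a\le\rho$, and hence $\rho\ge1$.

The condition $\rk Z_2=r-\rho$ has codimension $\rho(d-a)$. Given $Z_2$, the nullity condition on $Z_1$ has codimension at least $\binom{a+1}2$, by the submersion property. The total exceeds $k=a+\rho$ by at least
\[
\rho(d-a-1)+\binom a2 .
\]
This is positive for $a\le d-2$. It is positive for $a=d-1$, because $\binom d2>r$ implies $d\ge3$. For $a=d$ it is $\binom d2-\rho\ge\binom d2-r>0$. By (i), the union over all $D$ is a null set.
\end{proof}

The exceptional set in (iii) does not depend on the errors. This is why nothing has to be assumed about the form of their serial correlation.

\begin{theorem}[The Exact Number of Periods]\label{thm:id}\
\begin{itemize}
\item[(i)] Let $T\ge T^*(r)$. For almost every $Z\in\mathbb R^{T\times r}$ there is an $\varepsilon>0$ such that
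\[
\varepsilon\norm{M_1-M_2}_F\le\norm{\pi(M_1-M_2)}_F
\]
for all $M_1,M_2\in\cM$ with $\norm{\pi(M_j-ZZ')}_F\le\varepsilon$, $j=1,2$.
\item[(ii)] Let $r<T<T^*(r)$ and fix $\Gamma_\Lambda>0$. Consider the models in which $\Gamma/n\to\Gamma_\Lambda$, the $F_t$ are IID $\mathcal N(0,I_r)$, and the errors are independent copies of a stationary Gaussian autoregression, independent of the factors. No estimator of $P_F$ is consistent, as $n\to\infty$, in every one of these models.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $L=ZZ'$. For almost every $Z$, Lemma \ref{lem:geo}(ii) shows that the restriction of $\pi$ to $\cM$ is an immersion at $L$, hence bi-Lipschitz near $L$. It remains to show that $M_j\in\cM$ and $\pi M_j\to\pi L$ imply $M_j\to L$. For bounded sequences this follows from Lemma \ref{lem:geo}(iii).

To exclude unbounded sequences, consider
\[
\mathcal G=\left\{\left(\frac{M}{1+\norm M_F},\ \pi M\right):M\in\cM\right\}.
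\]
If $\norm{M_j}_F\to\infty$ and $\pi M_j\to\pi L$, then $\pi L$ lies in the projection of $\bar{\mathcal G}\setminus\mathcal G$ on the second coordinate. That set has dimension less than $\dim\cM$. Since $\pi$ is an immersion at almost every $L$, this happens only for a null set of $Z$.

(ii) Call a $d$-dimensional subspace $K$ \textit{regular} if every quadratic form on $K$ is the restriction of an element of $\cT$. For $Z$ of rank $r$, the map
\[
\Omega(Z,\Sigma)=ZZ'+\Sigma,\qquad\Sigma\in\cT,
\]
is a submersion exactly when $\ker Z'$ is regular. Now $\binom{d+1}2\le T$. Apply Lemma \ref{lem:geo}(ii) to the first $\binom{d+1}2$ dates. The restriction map there is injective between spaces of equal dimension, so a regular subspace exists. Regularity is the non-vanishing of a polynomial in a basis of $K$, so regular subspaces are dense.

We construct $Z_1,Z_2$ with distinct regular kernels $\ker Z_j'$ and with $Z_1Z_1'-Z_2Z_2'\in\cT$. Suppose first that $T\ge2d$. Let $D\in\cT$ have ones next to the diagonal, a small $\eta>0$ on it, and zeros elsewhere. Its eigenvalues are $\eta+2\cos(j\theta)$, $j=1,\dots,T$, where $\theta$ is a half turn divided by $T+1$. So $D$ is invertible, with at least $d$ eigenvalues of each sign. Choose $d$-dimensional, $D$-orthogonal subspaces $K_1,K_2$ on which $D$ is negative and positive definite, respectively.

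Let $\mathbb G$ be the identity component of the group $\{g:g'Dg=D\}$. Every linear map from $K_j$ to its $D$-orthogonal complement extends to an element of the Lie algebra of $\mathbb G$. So the orbit of $K_j$ is open, and contains a regular subspace. By analyticity, $gK_j$ is regular for almost every $g\in\mathbb G$. After applying one such $g$ to both subspaces, we may assume that both are regular.

In a basis adapted to $K_1$, $K_2$ and the $D$-orthogonal complement of their sum, the form $D$ is $\diag(D_1,D_2,D_3)$ with $D_1<0<D_2$. For large $c$ the forms
\[
Z_1Z_1'\equiv\diag(0,D_2,D_3+cI),\qquad Z_2Z_2'\equiv\diag(-D_1,0,cI)
\]
are positive semi-definite with kernels $K_1,K_2$, and their difference is $D$.

The only case with $T<2d$ is $(T,r)=(3,1)$. There take $Z_1=(2,0,1)'$ and $Z_2=(2,0,-1)'$. The difference $Z_1Z_1'-Z_2Z_2'$ is Toeplitz. In suitable coordinates $\pi(zz')=(z_1^2-z_2^2,\ z_3^2-z_2^2,\ z_2(z_1-z_3))$. At $z_2=0$ its Jacobian determinant is $\pm4z_1z_3(z_1-z_3)$, so both kernels are regular.

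In either case there are positive definite $\Sigma_1,\Sigma_2\in\cT$ with $\Omega(Z_1,\Sigma_1)=\Omega(Z_2,\Sigma_2)\equiv\Omega_0$. Every positive definite $\Sigma\in\cT$ is the variance of $T$ consecutive values of a stationary autoregression, by the Yule--Walker equations. Draw $\Sigma$ from a positive density on this cone, and independently draw IID $\mathcal N(0,\Gamma_\Lambda)$ loadings. Almost every draw is one of the stated models. Given $(F,\Sigma)$, the columns of $Y$ are IID $\mathcal N(0,\Omega)$ with $\Omega=\Omega(F\Gamma_\Lambda^{1/2},\Sigma)$.

An estimator that is consistent in every model is consistent under this mixture, by dominated convergence. Then $P_F$ is almost surely a function of the infinite panel. That panel is independent of $F$ given $\Omega$, so $P_F=\phi(\Omega)$ almost surely for some measurable $\phi$. Since $\Omega$ is a submersion at $(Z_j,\Sigma_j)$, Fubini's theorem gives
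\[
\norm{\phi(\Omega)-P_{Z_j}}<\tfrac12\norm{P_{Z_1}-P_{Z_2}}
\]
for almost every $\Omega$ in a neighbourhood of $\Omega_0$. This cannot hold for both $j=1$ and $j=2$.
\end{proof}

Part (ii) uses Gaussian loadings, which are not uniformly bounded. It does not preclude identification from higher moments under further distributional assumptions.

The same argument shows that A\ref{A3} cannot be dropped, however large the fixed $T$. Cut time into blocks of length $2T$ with a uniformly random offset. Give each block an independent non-singular Wishart matrix with mean $I$, and let the errors be conditionally Gaussian with these variances, independently over blocks and over $i$. They are stationary white noise and satisfy A\ref{A1}. With probability at least $1/2$ the sample lies within one block. On that event $F$ has a conditional density given $\Omega$, so $P_F$ cannot be recovered.

\section{Asymptotic Theory without Restrictions on $n/T$}
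The next assumption is needed only for the sharper rate and for the limit distribution.

\begin{assumption}[Short Memory]\label{A4}
We have $e_t=\sum_{j\in\mathbb Z}C_j\xi_{t-j}$, where all entries of all $\xi_t$ are independent, with mean zero, unit variance and uniformly bounded sub-Gaussian norms. The spectral density of $(e_t)$ is bounded in norm, uniformly in $n$ and in the frequency.
\end{assumption}

Set $\omega=\sqrt n$ in general, and $\omega=1+\sqrt{n/T}$ when A\ref{A4} is imposed. Our benchmark is the infeasible regression of each cross-section on the true loadings,
\[
X=Y\Lambda\Gamma^{-1}=F+E\Lambda\Gamma^{-1},
\]
whose rows we denote by $X_t'$.

\begin{lemma}\label{lem:noise}
Under A\ref{A1} and A\ref{A3}, uniformly in $T$:
\begin{itemize}
\item[(i)] $\E\norm{X_t-F_t}^2\le rB/\mu$.
\item[(ii)] $S=X\Gamma X'+D_0+W$ with $D_0\in\cT_q$ and $\norm W=\Op(T\omega)$.
\item[(iii)] Under A\ref{A4} we may take $D_0=\E EE'$ and $W=W_0-EP_\Lambda E'$, where $W_0=EE'-\E EE'$ satisfies $\E(u'W_0v)^2\le Cn$ for all unit vectors $u,v$.
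\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\V(\Gamma^{-1}\Lambda'e_t)\le B\Gamma^{-1}$. Splitting $S=YP_\Lambda Y'+YP_\Lambda^\perp Y'$ gives
\[
S=X\Gamma X'+EE'-EP_\Lambda E',\qquad\E\norm{EP_\Lambda E'}\le TrB.
\]
Let $D_0$ agree with $EE'$ where $|s-t|<q$, and with $\E EE'$ elsewhere. Then $\E\norm{EE'-D_0}_F^2\le B'nT^2$, which gives (ii) with $\omega=\sqrt n$.

Under A\ref{A4}, $\operatorname{vec}E=A\xi$ for a uniformly bounded operator $A$. So $u'EE'v$ is a quadratic form in $\xi$ with operator norm at most $C$ and Frobenius norm at most $C\sqrt n$. The Hanson--Wright inequality \citep[Theorem 1.1]{rv13}, extended to infinite sums by truncation, gives
\[
\mathbb P(|u'W_0v|>x)\le2\exp\{-c\min(x^2/n,x)\}.
\]
This implies the moment bound. A union bound over a $1/4$-net of the unit sphere with at most $9^T$ points gives $\norm{W_0}=\Op(\sqrt{nT}+T)$.
\end{proof}

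The next lemma is deterministic. It assembles the factor space from information on windows of dates, with constants that do not depend on the condition number of $\Gamma$.

\begin{lemma}\label{lem:glue}
Let $\rk X=r$ and $\lambda\ge1$. For $k=1,\dots,m$, let $\cI_k$ be a set of dates. Let $(\Phi_k,\Gamma_k)$ be either $(X_{\cI_k},\Gamma)$ or $([X_{\cI_k},X_{\cI_k'}],\diag(\Gamma,\Gamma))$, with $\cI_k'$ another set of the same size. Let $Q_k$ be an orthogonal projection whose rank is at most the number of columns of $\Phi_k$. Suppose that
\begin{itemize}
\item[(a)] each $\Phi_k$ has full column rank and smallest singular value at least $\sqrt T/\lambda$;
\item[(b)] $\norm{P_X^\perp v}\le\lambda\max_k\norm{P_{\Phi_k}^\perp v_{\cI_k}}$ for all $v\in\mathbb R^T$;
\item[(c)] $\norm{(I-Q_k)\Phi_k\Gamma_k}\le\epsilon\le\mu\sqrt T/(2m\lambda^3)$ for all $k$.
\end{itemize}
If $\col G$ is spanned by eigenvectors for the $r$ smallest eigenvalues of the form $\mathcal Q(v)=\sum_k\norm{(I-Q_k)v_{\cI_k}}^2$, then $\norm{P_G^\perp X\Gamma}\le\sqrt{2m}\,\lambda\epsilon$.
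\end{lemma}

\begin{proof}
By (a) and (c), $\norm{(I-Q_k)P_{\Phi_k}}\le1/(2m\lambda^2)<1$. So the two projections have equal rank, and $\norm{Q_k-P_{\Phi_k}}\le1/(2m\lambda^2)$. By (b), the $(r+1)$-th smallest eigenvalue of the form $\sum_k\norm{P_{\Phi_k}^\perp v_{\cI_k}}^2$ is at least $\lambda^{-2}$. By Weyl's inequality, that of $\mathcal Q$ is at least $\lambda^{-2}/2$. Hence $\norm{P_G^\perp v}^2\le2\lambda^2\mathcal Q(v)$. For $v=X\Gamma a$ with $\norm a=1$, (c) gives $\mathcal Q(v)\le m\epsilon^2$.
\end{proof}

The problem (\ref{eq:est}) is not convex, but Lemma \ref{lem:glue} suggests an alternative that needs only eigendecompositions. Let $\cI^j=\{1+j,\dots,T-2+j\}$ for $j=0,1,2$. Let $Q_{jl}$ project on the $2r$ leading singular vectors of $S_{\cI^j\cI^j}-S_{\cI^l\cI^l}$. The \textit{window estimator} is $\sqrt T$ times orthonormal eigenvectors for the $r$ smallest eigenvalues of $\sum_{j\ne l}\norm{(I-Q_{jl})v_{\cI^j}}^2$.

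\begin{theorem}[Consistency Uniformly in $T$]\label{thm:rate}
Assume A\ref{A1}--A\ref{A3}, and let
\[
T_0=\begin{cases}
T^*(r)&\mbox{if $q=0$, the factors are non-singular and }\norm\Gamma=\mathcal O(\mu),\\
3r+2&\mbox{if $q=0$ and the factors are non-singular},\\
9r&\mbox{if }q=0,\\
5\max(q,9r)&\mbox{in general}.
\end{cases}
\]
Then, uniformly in $T\ge T_0$:
\begin{itemize}
\item[(i)] $\norm{P_{\hat F}-P_F}=\Op(\mu^{-1/2}+\omega/\mu)$. In particular, the rate is $n^{-1/2}$ for strong factors, and (\ref{eq:new}) holds under A\ref{A4}.
\item[(ii)] If $\omega/\mu\to0$, then $\norm{P_{\hat F}^\perp X\Gamma}=\Op(\sqrt T\omega)$.
\item[(iii)] If $\omega/c_n\to0$ and $c_n/\mu\to0$, then $\hat r=\min\{k:\delta_k\le Tc_n\}$ equals $r$ with probability tending to one.
\end{itemize}
For $q=0$ and non-singular factors, (i) and (ii) also hold for the window estimator, uniformly in $T\ge3r+2$.
\end{theorem}

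\begin{proof}
Passing to subsequences, we may assume that $T$ is constant or $T\to\infty$. We may also assume $\omega/\mu\to0$, since (i) is trivial when this ratio is bounded away from zero. The main step is the following.

\medskip\noindent\textit{Claim.} There is a $\kappa=\Op(1)$ such that $\sigma_r(X)\ge\sqrt T/\kappa$ and
\begin{align}
\norm{P_G^\perp X\Gamma}\le\kappa\norm R/\sqrt T\label{eq:key}
\end{align}
whenever $G$ is $T\times r$ of rank $r$, $M$ is symmetric with $\col M\subset\col G$, and
\[
M-X\Gamma X'=D+R,\qquad D\in\cT_q,\qquad\norm R\le T\mu/\kappa.
\]
Events whose probability tends to zero are ignored throughout. By Lemma \ref{lem:noise}(i), $\norm{X-F}=o_p(\sqrt T)$.

\medskip\noindent\textit{Case 1: $T$ is fixed and the first line of $T_0$ applies.}
Along a further subsequence, $\Gamma/\mu\to\Gamma_\infty>0$. The matrix $Z=F\Gamma_\infty^{1/2}$ has a density, and $X\Gamma X'/\mu\to ZZ'$ in probability. The property in Theorem \ref{thm:id}(i) is semi-algebraic in $(Z,\varepsilon)$, so $\varepsilon$ can be chosen measurably. Applied to $M/\mu$ and $X\Gamma X'/\mu$, it gives $\norm{M-X\Gamma X'}\le\Op(1)\norm R$. Multiplying by $P_G^\perp$ on the left and by $X(X'X)^{-1}$ on the right yields (\ref{eq:key}).

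\medskip
In the other cases we use pairs of intervals $(\cI,\cJ)$ for which the block $D_{\cI\cJ}$ is Toeplitz. If $q=0$ there is one pair, $\cI=\cJ=\{1,\dots,T\}$. Otherwise split the dates into consecutive intervals $U_1,\dots,U_5$ of lengths $\lfloor T/5\rfloor$ or $\lceil T/5\rceil$, and take
\[
(U_1\cup U_2,U_5),\quad(U_2\cup U_3,U_5),\quad(U_3\cup U_4,U_1),\quad(U_4\cup U_5,U_1).
\]

\noindent\textit{Case 2: $T\to\infty$, or $T$ is fixed and the second line applies.}
Choose $h$ such that $(F_t',F_{t+h}',F_{t+2h}')'$ has invertible variance. Such an $h$ exists by the Riemann--Lebesgue lemma, and for non-singular factors we take $h=1$. For each pair, delete the last $2h$ dates of $\cI$ and shift the rest by $jh$. This gives windows $\cI^j$, $j=0,1,2$. Define $\cJ^j$ likewise. Listed pair by pair, the windows $\cI^j$ form a chain that covers all dates.

We have $\norm X=\Op(\sqrt T)$. Moreover, the matrices
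\begin{align}
[X_{\cI^0},X_{\cI^1},X_{\cI^2}],\qquad[X_{\cJ^0},X_{\cJ^1},X_{\cJ^2}],\label{eq:three}
\end{align}
and the restrictions of $X$ to overlaps of neighbouring windows, have full column rank and smallest singular value at least $\sqrt T/\Op(1)$. For $T\to\infty$ this follows from stationarity and the ergodic theorem, since all these intervals have length of order $T$. For fixed $T\ge3r+2$, it suffices that the same matrices formed from $F$ have full rank almost surely. The overlaps contain $T-3\ge r$ dates. For (\ref{eq:three}), some minor is a non-zero polynomial in $F$, as is seen by taking the columns of $F$ to be the unit vectors at dates $3,6,\dots,3r$.

Apply Lemma \ref{lem:glue} to the at most $24$ matrices $\Phi=[X_{\cI^j},X_{\cI^l}]$ with $j\ne l$. Let the corresponding $Q$ project on $\col[G_{\cI^j},G_{\cI^l}]$. Then $\mathcal Q$ vanishes on $\col G$, and (a) holds.

For (b), let $\zeta$ be the maximum on its right side, and let $\{j,l,l'\}=\{0,1,2\}$. The vector $v_{\cI^j}$ is within $\zeta$ of some $X_{\cI^j}a+X_{\cI^l}b$, and of some $X_{\cI^j}\tilde a+X_{\cI^{l'}}\tilde b$. Subtracting and using (\ref{eq:three}) gives $\norm b\le\Op(1)\zeta/\sqrt T$. So $v_{\cI^j}$ is within $\Op(1)\zeta$ of $X_{\cI^j}a$. Comparing on the overlaps, the vectors $a$ of all windows agree up to $\Op(1)\zeta/\sqrt T$. This proves (b) with $\lambda=\Op(1)$.

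For (c), note that $D_{\cI^j\cJ^j}=D_{\cI^l\cJ^l}$. Therefore
\begin{align}
\norm{M_{\cI^j\cJ^j}-M_{\cI^l\cJ^l}-\Phi\diag(\Gamma,\Gamma)[X_{\cJ^j},-X_{\cJ^l}]'}\le2\norm R.\label{eq:diff}
\end{align}
Multiplication by $I-Q$ removes both blocks of $M$. By (\ref{eq:three}), (c) holds with $\epsilon=\Op(1)\norm R/\sqrt T$, provided $\kappa$ is large enough. This gives (\ref{eq:key}).

\medskip\noindent\textit{Case 3: $T$ is fixed and the third or fourth line applies.}
Every pair has $|\cI|\ge|\cJ|\ge9r$. For a unit vector $b\in\mathbb R^{4r+1}$, let $N_b$ be the $|\cJ|\times(|\cJ|-4r)$ matrix whose $l$-th column contains $b$ in rows $l,\dots,l+4r$ and zeros elsewhere. It has full column rank. We first show that, for every interval $\cJ$ of length at least $9r$,
\[
\beta(F_\cJ)\equiv\min_{\norm a=\norm b=1}\norm{N_b'F_\cJ a}>0\quad\mbox{almost surely}.
\]
Let $\mathcal V$ be the linear space on which $F_\cJ$ has a density, and let $f$ be the spectral density of $(F_t)$. For $u\ne0$ and $a\ne0$,
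\[
\V(u'F_\cJ a)=\int\Big|\sum_tu_te^{it\theta}\Big|^2a'f(\theta)a\,d\theta>0.
\]
So for each $(a,b)$ the linear map $A\mapsto N_b'Aa$ sends $\mathcal V$ onto $\mathbb R^{|\cJ|-4r}$. Its kernel has codimension at least $5r$, while $(a,b)$ ranges over a set of dimension $5r-1$. The union of the kernels is therefore null in $\mathcal V$, as required.

By continuity, $1/\beta(X_\cJ)=\Op(1)$. Also, $F$ has rank $r$ on every interval of length at least $9r$. Apply Lemma \ref{lem:glue} to the matrices $\Phi=X_\cI$, with $Q$ the projection on $\col G_\cI$. Then $\mathcal Q$ vanishes on $\col G$ and (a) holds. Condition (b) follows by comparing on overlaps, as in Case 2.

For (c), the matrix $\Delta=(M-X\Gamma X')_{\cI\cJ}$ has rank at most $2r$. Requiring the first and last columns of $\Delta N_b$ to vanish imposes at most $4r$ linear conditions on $b$, so a unit solution exists. For this $b$, the entries in the first and last columns of $D_{\cI\cJ}N_b$ are at most $\norm R$ in modulus. But $D_{\cI\cJ}N_b$ is Toeplitz and has more rows than columns, so each of its entries occurs in one of those two columns. Consequently
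\[
\norm{(I-Q)X_\cI\Gamma X_\cJ'N_b}\le\norm{\Delta N_b}\le2T\norm R.
\]
Thus (c) holds with $\epsilon=2T\norm R/\beta(X_\cJ)$. Since $T$ is fixed, the claim follows.

\medskip\noindent\textit{Conclusion of the proof.}
Take $G=\hat F$ and $M=P_{\hat F}(S-\hat D)$. Lemma \ref{lem:noise} gives $\delta_r\le\norm W$, so the claim applies with $\norm R\le2\norm W+1=\Op(T\omega)$. This proves (ii). Part (i) follows from
\[
\norm{P_{\hat F}-P_F}\le\frac{\norm{P_{\hat F}^\perp X\Gamma}/\mu+\norm{X-F}}{\sigma_r(F)}.
\]

For (iii), $\delta_r=o_p(Tc_n)$. If $\delta_{r-1}\le Tc_n$, there is an $M$ of rank less than $r$ with $\norm R=\Op(Tc_n)$. Choose a unit vector $x\in\col X$ orthogonal to $\col M$, and choose $G$ with $\col M\subset\col G\subset x^\perp$. Then $\norm{P_G^\perp X\Gamma}\ge\mu\sigma_r(X)$. With probability tending to one, this contradicts (\ref{eq:key}).

For the window estimator, (\ref{eq:diff}) holds with $S,W$ in place of $M,R$. The difference of the two blocks of $S$ thus has $(2r+1)$-th singular value at most $2\norm W$. Hence
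\[
\norm{(I-Q_{jl})\Phi\diag(\Gamma,\Gamma)[X_{\cI^j},-X_{\cI^l}]'}\le4\norm W,
\]
and Lemma \ref{lem:glue} applies as in Case 2.
\end{proof}

The next result shows that unknown serial correlation of short memory costs nothing in the rate. It also shows that, for fixed $T$, the condition $\mu/\sqrt n\to\infty$ is necessary for consistency uniformly over the loadings.

\begin{theorem}[Optimality of the Rate]\label{thm:low}
Let all entries of $F$ and $E$ be independent standard normal. There are $c>0$ and $n_0$, depending only on $r$, with the following property. For all $n\ge n_0$, $T>r$, $\nu\ge1$, and every estimator $\hat P$ with values in the orthogonal projections of rank $r$, there are loadings with $\mu\ge\nu$ such that
\[
\mathbb P\left(\norm{\hat P-P_F}\ge c\,\epsilon\right)\ge\frac12,\qquad\epsilon\equiv\min\left\{1,\ \frac1{\sqrt\nu}+\frac1\nu\sqrt{\frac nT}\right\}.
\]
\end{theorem}

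\begin{proof}
We use Fano's method. Draw the entries of $\Lambda$ independently from $\mathcal N(0,\tau^2)$, with $\tau^2=4\nu/n$. For $n\ge n_0$ we have $\mu\ge\nu$ with probability at least $7/8$. Write the first column of $F$ as $f=g+\epsilon z$, with independent $g\sim\mathcal N(0,(1-\epsilon^2)I)$ and $z\sim\mathcal N(0,I)$. Reveal $g$ and the other columns of $F$ and $\Lambda$. The data then reduce to $n$ IID vectors from $\mathcal N(0,\Omega_f)$, where $\Omega_f=I+\tau^2ff'$.

Let $\mathbb Q$ be the joint law in which these vectors have variance $\Omega_g$ instead. We have
\[
\Omega_f-\Omega_g=\tau^2\epsilon(fz'+zg'),\qquad\tau\norm{\Omega_f^{-1/2}f}\le\min(1,\tau\norm f),
\]
and the same bound holds for $g$. Bounding the Kullback--Leibler divergence by its symmetrised version gives
\[
\mathrm{KL}(\mathbb P,\mathbb Q)\le\frac n2\E\norm{\Omega_f^{-1/2}(\Omega_f-\Omega_g)\Omega_g^{-1/2}}_F^2\le Cn\tau^2\epsilon^2T\min(1,\tau^2T)\le C'T.
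\]

Consider the event $\mathcal E=\{\|(I-\hat P)f\|\le u\epsilon\sqrt T\}$. Under $\mathbb Q$, the vector $z$ is independent of $(\hat P,g)$. Bounding a Gaussian density in dimension $d=T-r$ by its maximum gives $\mathbb Q(\mathcal E)\le(u\sqrt{eT/d})^d$. Since $T\le(r+1)d$, a sufficiently small $u=u(r)$ yields
\[
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac18.
\]
Also $\mathbb P(\norm f>3\sqrt T)\le1/9$. So with probability above $1/2$ we have both $\mu\ge\nu$ and $\|\hat P-P_F\|\ge u\epsilon/3$. Conditioning on $\Lambda$ completes the proof.
\end{proof}

We turn to the factors at a single date. Fix $h$ such that $(F_t',F_{t+h}')'$ has invertible variance; for non-singular factors take $h=1$. Let the subscripts $-$ and $+$ select the first and the last $T-h$ rows. For either estimator $\hat F$, under the conditions of Theorem \ref{thm:rate}, put $\hat\Phi=[\hat F_-,\hat F_+]$ and $[\hat g_-,\hat g_+]=\hat\Phi(\hat\Phi'\hat\Phi)^{-1}$. Define
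\[
\check F_t=\begin{cases}
\hat g_-'(Y_-y_t-Y_+y_{t+h})&\mbox{for }t\le T-h,\\
\hat g_+'(Y_+y_t-Y_-y_{t-h})&\mbox{for }t>T-h.
\end{cases}
\]
This is a difference of two cross-sectional aggregates. The second carries almost no signal, but by stationarity it carries the same bias as the first. Rescaling all $\check F_t$ by one invertible matrix only changes $\check H$ below.

\begin{theorem}[Limit Distribution of the Factors]\label{thm:clt}
Assume A\ref{A1}--A\ref{A4}, with errors independent of the factors. Let $n,T\to\infty$ with $\sqrt n/\mu\to0$ and $n/(\mu T)\to0$. Put $\check H=T^{-1}\hat F'X\Gamma$. Then for any sequence of dates $t\le T$,
\[
\Gamma^{1/2}\left(\check H^{-1}\check F_t-F_t\right)=\Gamma^{-1/2}\Lambda'e_t+\Op\left(\sqrt{\frac n{\mu T}}+\frac1{\sqrt\mu}+\frac{\sqrt n}\mu\right).
\]
In particular, if $\Gamma^{-1/2}\Lambda'e_t\overset d\to\mathcal N(0,V)$, the left side has the same limit. For strong factors the remainder is $\Op(T^{-1/2}+n^{-1/2})$, and no relation between $n$ and $T$ is needed.
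\end{theorem}

\begin{proof}
We treat $t\le T-h$; the other case is symmetric. By Theorem \ref{thm:rate}(i), $\hat F=F\hat H'+U$ with $\norm U=\Op(\sqrt{T/\mu})$. Since $F'F/T\to I_r$, we get $\hat H\hat H'\to I_r$ and $\hat F'X/T=\hat H+o_p(1)$. Therefore
\begin{align}
\norm{(\hat\Phi'\hat\Phi)^{-1}}=\Op(T^{-1}),\qquad\norm{\Gamma^{1/2}\check H^{-1}}=\Op(\mu^{-1/2}).\label{eq:H}
\end{align}
The Toeplitz matrix $D_0$ of Lemma \ref{lem:noise}(iii) cancels in
\[
Y_-y_t-Y_+y_{t+h}=X_-\Gamma X_t-X_+\Gamma X_{t+h}+w,\qquad w_s=W_{st}-W_{s+h,t+h}.
\]
Write $X\Gamma=\hat F\check H+Z$ with $Z=P_{\hat F}^\perp X\Gamma$. Since $\hat g_-'\hat F_-=I_r$ and $\hat g_-'\hat F_+=0$,
\[
\check F_t-\check HX_t=\hat g_-'(Z_-X_t-Z_+X_{t+h})+\hat g_-'w.
\]
The first term on the right is $\Op(1+\sqrt{n/T})$, by Theorem \ref{thm:rate}(ii).

Split $w=w^0+w^1$ according to $W=W_0-EP_\Lambda E'$. We have
\[
\norm{w^1}\le\norm{EP_\Lambda}\left(\norm{P_\Lambda e_t}+\norm{P_\Lambda e_{t+h}}\right)=\Op(\sqrt T).
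\]
By Lemma \ref{lem:noise}(iii) and independence, both $\norm{w^0}$ and $\norm{F_\pm'w^0}$ are $\Op(\sqrt{nT})$. It follows that
\[
\norm{\hat g_-'w}\le\Op(T^{-1})\norm{\hat\Phi'w}=\Op\left(\sqrt{n/T}+1+\sqrt{n/\mu}\right),
\]
where the last term comes from $\norm U\norm{w^0}$. Now multiply by $\Gamma^{1/2}\check H^{-1}$, use (\ref{eq:H}), and note that $\Gamma^{1/2}(X_t-F_t)=\Gamma^{-1/2}\Lambda'e_t$.
\end{proof}

\section{Conclusion}
In a stationary approximate factor model satisfying A\ref{A1}--A\ref{A3}, a large cross-section and finitely many periods determine the factor space, provided the weakest eigenvalue diverges faster than $\sqrt n$. The bias of order $1/T$ belongs to the principal components estimator and can be removed without modelling the serial correlation. For non-singular factors of comparable strength and $q=0$, the required number of periods is exactly $T^*(r)$. The bounds on $T$ in the other cases are sufficient, and we do not claim that they are sharp.

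\end{document}
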